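# Total Positivity in Place of Restricted Isometry: Extrapolation and Network Recovery via Sample Splicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse regression and sparse Markov networks rest on curvature assumptions, such as restricted isometry or bounded width. We show that for totally positive discrete data, curvature follows from the two-way marginal tables alone. Our main result is an extrapolation theorem that holds for every totally positive law, with no graphical or parametric structure. It says that a low-degree polynomial which is small on almost all of the probability mass is small at every configuration whose pairs of values are not rare, even if that configuration is exponentially unlikely. All losses are polynomial. Consequently, the sparse eigenvalues of a totally positive binary design are controlled at every order by those of order two. Totally positive Markov networks of any fixed order can be learned from polynomially many samples exactly when no cell of a two-way table is super-polynomially rare. We also give a tuning-free, one-pass algorithm that splices pairs of samples. Under the same condition on the tables, it recovers in polynomial time the interactions of every totally positive pairwise network on an ordered alphabet, with arbitrary external fields, degrees and widths, and of a large class of higher-order networks.

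## 1 Introduction

This paper asks when the curvature conditions behind sparsity-constrained optimization,

$$\min_{\theta} f(\theta)\quad\text{s.t.}\quad\|\theta\|_0\le s,\tag{1}$$

can be proved instead of assumed. For least squares, and for the likelihood of a Markov network, the curvature in a given direction is the second moment of a low-degree polynomial of the data. The underlying question is therefore when such a polynomial can nearly vanish on the data without being small.

Zhu et al. (2024) solve (1) by the tuning-free algorithm SCOPE. Their applications rule out this degeneracy by a sparse Riesz condition of restricted isometry (RIP) type. For the Ising model they also bound the *width*, the largest $\ell_1$-norm of the couplings at one variable. A budget of $s$ edges allows strongly connected hubs, but the width bound excludes them.

We replace these conditions by a qualitative one. A law $\mu$ on $\{0,\dots,q-1\}^p$ is *totally positive* (MTP$_2$) if

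$$\mu(x)\mu(y)\le\mu(x\wedge y)\,\mu(x\vee y)\quad\text{for all }x,y,\tag{2}$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Examples include ferromagnets in external fields of either sign, Gibbs laws of submodular energies, and all their marginals (Karlin and Rinott, 1980). We prove that under (2), every low-degree degeneracy is already visible in pairs of variables.

### 1.1 Literature review

The closest work falls into three groups.

- *Methods based on single-site randomness.* Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) learn networks of bounded degree or width from $O(\log p)$ samples. Their bounds grow at least exponentially with the width, as they must in the worst case (Santhanam and Wainwright, 2012). Gaitonde and Mossel (2024), Chandrasekaran and Klivans (2025) and Daskalakis et al. (2025) go beyond bounded width for spin glasses, or under spectral and functional-inequality conditions. Trees (Chow and Liu, 1968) and graphs with small local separators (Anandkumar et al., 2012) are handled by other means.
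- *Methods based on total positivity.* Lauritzen et al. (2021) characterize the existence of the binary MTP$_2$ maximum likelihood estimator by the pair patterns in the sample. Our main theorem can be read as a quantitative counterpart of their result. Kelner et al. (2020) remove condition numbers for attractive Gaussian models, using linear algebra that is not available for discrete laws. The likelihood of a zero-field Ising ferromagnet can be approximated efficiently (Jerrum and Sinclair, 1993). With fields of both signs, this becomes as hard as approximately counting independent sets in bipartite graphs (Goldberg and Jerrum, 2007).
- *Extrapolation of polynomials.* Small-ball inequalities are classical for log-concave laws (Carbery and Wright, 2001), and Kalavasis et al. (2024) use them to transfer guarantees between distributions. Totally positive laws can be highly multimodal, and some variables can be almost determined by the others.

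### 1.2 Motivation, Proposal and Contribution

Consider a binary tree model with two adjacent hubs, each carrying $k$ leaves. Every variable is unbiased, and neighbors agree with probability $3/4$. Every cell of every two-way table then has probability at least $1/8$. However, each hub is determined by its leaves up to error $e^{-\Omega(k)}$. The pseudo-likelihood, which is the Ising objective of Zhu et al. (2024), thus has curvature $e^{-\Omega(k)}$ along the edge between the hubs. To see that edge, one has to change many variables together.

We show that every totally positive law admits suitable joint changes, and that an algorithm can exploit them by exchanging blocks of coordinates between two samples. Our contributions are the following.

1. **An extrapolation theorem for all totally positive laws** (Theorem 1). It assumes nothing beyond (2).
2. **Sparse eigenvalues without RIP-type conditions** (Corollary 2). For binary designs, $m_k\ge(m_2/k)^C$ for every $k$, whatever the dimension.
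3. **Learnability at every order** (Corollary 3). The sample complexity of each totally positive network is determined, up to polynomial factors and powers, by its rarest two-way cell.
4. **A tuning-free polynomial-time algorithm** (Theorems 2 and 3). It allows arbitrary fields, ordered alphabets and higher-order interactions. For Ising models its guarantee holds edge by edge, even when other parts of the network are degenerate (Corollary 4).

### 1.3 Organization

Section 2 gives the algorithm. Section 3 states the extrapolation theorem and the guarantees for the algorithm. Section 4 treats three applications, and Section 5 concludes. All proofs are in the appendix. The paper is theoretical and reports no experiments.

## 2 Algorithm

### 2.1 Notation

Let $p,q\ge2$, $[p]=\{1,\dots,p\}$ and $\mathcal X=\{0,\dots,q-1\}^p$. A *sublattice* is a subset closed under $\wedge$ and $\vee$. A function on $\mathcal X$ has *order at most $r$* if it is a sum of functions of at most $r$ coordinates each. We identify binary vectors with their supports, and write $w(S)=\sum_{a\in S}w_a$. The probability of the rarest two-way cell is

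$$\gamma(\mu)=\min_{a\ne b}\ \min_{i,j}\ \mu(x_a=i,\ x_b=j).$$

Constants $C$ are universal and constants $C_r$ depend only on $r$. Their values may change between statements.

### 2.2 The sample splicing algorithm

An *orthant feature* is a product $\phi_e(x)=\prod_{a\in S_e}\phi_{e,a}(x_a)$ with $2\le|S_e|\le r$. Its factors are nonconstant, and are either all of the form $1\{x_a\ge t_a\}$ or all of the form $1\{x_a\le t_a\}$. Fix distinct orthant features $\phi=(\phi_1,\dots,\phi_d)$. One may take all of them, since $d\le2(pq)^r$. Define

$$\chi_e(x,y)=\phi_e(x\vee y)+\phi_e(x\wedge y)-\phi_e(x)-\phi_e(y),\qquad R_\theta(x,y)=\sum_e\theta_e\chi_e(x,y).$$

Given $x,y$, put $K_e=\emptyset$ if some factor of $\phi_e$ vanishes at both $x$ and $y$. Otherwise put $K_e=\{a\in S_e:\phi_{e,a}(x_a)\ne\phi_{e,a}(y_a)\}$. Exchanging coordinates between $x$ and $y$ does not change $K_e$, and

$$\chi_e(x,y)=1\{x_a-y_a\text{ takes both signs on }K_e\}.\tag{3}$$

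Indeed, if $K_e=\emptyset$, then $\phi_e$ takes the same value at all four points. Otherwise $\phi_e(x\vee y)+\phi_e(x\wedge y)=1$, while $\phi_e(x)+\phi_e(y)$ is $1$ if the sign is constant on $K_e$ and $0$ if not.

> **Algorithm 1 (Sample splicing).**
>
> **Input:** $2n$ samples. Set $\theta^0=0$.
>
> **For** $t=0,\dots,n-1$:
>
> 1. Take two unused samples $x,y$.
> 2. Independently mark each $e$ with $\chi_e(x,y)=0$, with probability $1-\exp(-\theta^t_e)$.
> 3. Split $[p]$ into *blocks*, the connected components of the hypergraph $\{K_e:e\text{ marked}\}$.
> 4. On each block independently, exchange $x$ and $y$ with probability $1/2$. Call the results $x',y'$.
> 5. Set $g^t=\phi(x)+\phi(y)-\phi(x')-\phi(y')$ and $\theta^{t+1}=\max\{0,\ \theta^t+n^{-1/2}g^t\}$ coordinatewise.
>
> **Output:** $\widehat\theta=n^{-1}\sum_{t<n}\theta^t$.

Two features of Algorithm 1 deserve comment.

- **(No tuning)** It needs no curvature constant, width or penalty. Each iteration takes $O(p+rd)$ operations.
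- **(No likelihood)** An exchange preserves the two values seen at each coordinate, so external fields cancel. No partition function is computed and no Markov chain has to mix.

Steps 2–4 are a two-replica version of the Swendsen–Wang (1987) move, known for pairwise models from Redner et al. (1998) and Sheffield (2005). Step 5 is contrastive divergence (Hinton, 2002). Yang et al. (2018) use single-site exchanges to cancel unknown fields. What we add is the proof that block exchanges identify the interactions at a polynomial rate.

| | Ising application of Zhu et al. (2024) | Algorithm 1 |
|---|---|---|
| Interactions | binary, pairwise, either sign | ordered alphabet, order $r$, attractive |
| External fields | none | arbitrary |
| Width | bounded | arbitrary |
| Curvature | assumed (RIP type) | derived from two-way tables |
| Dependence of $n$ on $p$ | logarithmic | polynomial |

*Table 1: Scope of the two guarantees.*

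## 3 Algorithmic Properties

### 3.1 Assumptions

**Assumption 1.** The law $\mu$ on $\mathcal X$ satisfies (2). Zeros are allowed.

This is all that the main theorem needs. The algorithm uses a parametric form.

**Assumption 2.** The samples are independent with law
$$\mu(x)\propto\exp\Big\{\sum_ah_a(x_a)+\sum_e\theta^*_e\phi_e(x)\Big\},$$
where $\theta^*\ge0$ and the real functions $h_a$ are arbitrary and unknown.

Under Assumption 2,

$$R_{\theta^*}(x,y)=\log\frac{\mu(x\vee y)\,\mu(x\wedge y)}{\mu(x)\,\mu(y)}\ge0,\tag{4}$$

so Assumption 1 holds. The values of $R_{\theta^*}$ include all conditional log odds ratios, and these determine $\log\mu$ up to the fields.

Assumption 2 covers *every* strictly positive MTP$_2$ law with $\log\mu$ of order two. To see this, expand $\log\mu$ in fields and the features $1\{x_a\ge i,x_b\ge j\}$. Each coefficient is a conditional log odds ratio, hence nonnegative.

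For $q=2$ it also covers every such law of order three (cf. Billionnet and Minoux, 1985). Rewrite each negative cubic term using $(1-x_a)(1-x_b)(1-x_c)$. The remaining coefficient of $x_ax_b$ is then the smallest conditional log odds ratio of that pair.

### 3.2 Curvature without RIP-type Conditions

**Theorem 1 (Extrapolation).** *Let Assumption 1 hold and let $0<\gamma\le1/2$. There is a sublattice $\mathcal L_\gamma\subseteq\mathcal X$ with $\mu(\mathcal L_\gamma)>1-\gamma$ such that every function $Q$ of order at most $r$ satisfies*

$$\mu\Big\{x:\ |Q(x)|\ge(pq)^{-C_r}\max_{\mathcal L_\gamma}|Q|\Big\}\ \ge\ \Big(\frac{\gamma}{pq}\Big)^{C_r}.\tag{5}$$

*Moreover, $\mathcal L_\gamma$ contains every $z$ such that $\mu(x_a=z_a,x_b=z_b)\ge\gamma$ for all $a\neq b$. In particular, $\mathcal L_\gamma=\mathcal X$ when $\gamma\le\gamma(\mu)$.*

Thus $\max_{\mathcal L_\gamma}Q^2\le(pq/\gamma)^{C_r}\,\mathbb E_\mu Q^2$. This holds although $\mathcal L_\gamma$ may contain points that are exponentially unlikely and far from every typical sample.

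Positive association would not be enough. Let $x_1,x_2$ be independent fair bits, and put $x_3=x_1\wedge x_2$ and $x_4=x_1\vee x_2$. These variables are associated, and any two differ with probability at least $1/4$. Yet $x_1+x_2-x_3-x_4$ vanishes almost surely, although it does not vanish on the sublattice generated by the support.

### 3.3 Guarantees on Solution

**Theorem 2.** *Let Assumption 2 hold, let $0<\gamma\le1/2$ and let $\varepsilon,\rho\in(0,1]$. If*
$$n\ge(pq/\gamma)^{C_r}\,(1+\|\theta^*\|_\infty)^4\,\varepsilon^{-4}\rho^{-2},$$
*then, with probability at least $1-\rho$,*
$$|R_{\widehat\theta}(x,y)-R_{\theta^*}(x,y)|\le\varepsilon\quad\text{for all }x,y\in\mathcal L_\gamma.$$

Define the *strength* of a pair $\{a,b\}$ as the maximum of $R_{\theta^*}(x,y)$ over $x,y$ that agree outside $\{a,b\}$. The edges of the conditional independence graph are the pairs of positive strength.

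**Corollary 1.** *Let Assumption 2 hold, and suppose that the graph has $s$ edges, each of strength at least $\vartheta\in(0,1]$. Let $n\ge(pq/\gamma(\mu))^{C_r}\vartheta^{-4}\rho^{-2}$. With probability at least $1-\rho$, the edges are exactly the $s$ pairs with the largest scores*
$$\widehat\xi_{ab}=\sum_{e:\,a,b\in S_e}\widehat\theta_e .$$

No bound on the degrees, couplings or fields appears in Corollary 1.

### 3.4 Convergence Analysis

Let $\varphi(t)=t^2/(1+|t|)$. This function is even, convex and increasing in $|t|$.

**Theorem 3.** *Let Assumption 2 hold, and let $x,y$ be fresh independent samples. Then*
$$\mathbb E\,\varphi\big(R_{\widehat\theta}(x,y)-R_{\theta^*}(x,y)\big)\le\frac{2p^r(\|\theta^*\|_2^2+d)}{\sqrt n}.$$

Theorem 3 controls the error on typical pairs. A conditional odds ratio involves two configurations that differ in only two coordinates, and such pairs are usually exponentially rare. Theorem 1 carries the bound from the first kind of pair to the second.

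## 4 Applications

### 4.1 Compressed Sensing with Binary Designs

Let $q=2$. Write $m_k$ for the smallest eigenvalue among the $k\times k$ principal submatrices of the covariance matrix of $\mu$.

**Corollary 2.** *Under Assumption 1, $m_k\ge(m_2/k)^C$ for $2\le k\le p$.*

*Suppose further that $\mathbf y=\mathbf X\theta^*+\epsilon$, where the $n$ rows of $\mathbf X$ are independent draws from $\mu$. Let the noise variables be centered, $\sigma$-sub-Gaussian, and independent of each other and of $\mathbf X$. Let $\theta^*$ have $s\le p/2$ nonzero entries, each of magnitude at least $\vartheta$. If*
$$n\ge(s/m_2)^C(1+\sigma^2/\vartheta^2)\log(p/\rho),$$
*then with probability at least $1-\rho$, every least-squares solution of (1) has the true support.*

The lower sparse Riesz bound can therefore fail only through a nearly constant column or two nearly identical columns. The second statement concerns the global minimizer of (1). It does not assert that SCOPE finds it.

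### 4.2 Markov Networks of Arbitrary Order

Let $\mathcal P_r$ be the set of strictly positive laws whose logarithm has order at most $r$, where $r\ge2$.

**Corollary 3.** *Let $\mu\in\mathcal P_r$ satisfy Assumption 1, and put $\gamma=\gamma(\mu)$.*

1. *Every $\nu\in\mathcal P_r$ with $d_{\rm TV}(\mu,\nu)\le(\gamma/pq)^{C_r}$ satisfies*
$$\max_x|\log\nu(x)-\log\mu(x)|\le(pq/\gamma)^{C_r}\,d_{\rm TV}(\mu,\nu).$$
2. *For $\varepsilon,\rho\in(0,1]$, there is an estimator that uses $(pq/\gamma)^{C_r}(\varepsilon\rho)^{-2}$ samples and finds $\log\mu$ to uniform accuracy $\varepsilon$ with probability at least $1-\rho$.*
3. *There is $\nu\in\mathcal P_r$ such that attaining uniform accuracy below $1/4$, with probability $2/3$ under both $\mu$ and $\nu$, requires $1/(6\gamma)$ samples. For $q=2$, one can take $\nu$ totally positive.*

This covers all totally positive networks, including their fields. The estimator in part 2 is not claimed to be computationally efficient.

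### 4.3 Sparse Ising Model in Arbitrary Fields

Let $\mu(x)\propto\exp\{h^\top x+\sum_{a<b}\theta^*_{ab}x_ax_b\}$ on $\{0,1\}^p$, with $\theta^*\ge0$ and $h\in\mathbb R^p$. For a pair $a,b$, let $\gamma_{ab}$ be the smallest probability among the events

$$\{x_a>x_b\},\quad\{x_a<x_b\},\quad\{x_a\ne x_c\},\quad\{x_b\ne x_c\}\qquad(c\notin\{a,b\}).$$

**Corollary 4.** *Run Algorithm 1 with the features $x_ax_b$, and let $\varepsilon,\rho\in(0,1]$. If*
$$n\ge(p/\gamma_{ab})^C(1+\|\theta^*\|_\infty)^4\varepsilon^{-4}\rho^{-2},$$
*then $|\widehat\theta_{ab}-\theta^*_{ab}|\le\varepsilon$ with probability at least $1-\rho$.*

*Conversely, some Ising model, possibly with a negative coupling, lies within total variation distance $2\gamma_{ab}$ of $\mu$ and has coupling $\theta^*_{ab}+1$ on this pair.*

Each coupling is thus learned at a rate polynomial in its own difficulty.

**Remark.** A power of $p$ is unavoidable for estimating couplings. Take a star with an unbiased hub $x_0$ and leaves $x_1,\dots,x_k,x_b$, each agreeing with the hub with probability $3/4$. Then $\gamma(\mu)=1/8$. The bounded function
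$$P=\Big(x_0+\tfrac12-\tfrac2k\sum_{a=1}^kx_a\Big)x_b$$
has $\mathbb EP^2\le3/(4k)$. The law proportional to $\mu e^{-P}$ is again ferromagnetic, and its coupling $\theta_{0b}$ is smaller by one. Its Kullback–Leibler divergence from $\mu$ is at most $\mathbb E(e^{-P}-1+P)=O(1/k)$. Hence $\Omega(p)$ samples are needed.

## 5 Conclusion

Under total positivity, two-way tables control the curvature of every low-order model. The width bound is then unnecessary for identifiability. For pairwise and orthant networks it is also unnecessary for efficient, tuning-free recovery of the graph.

The exponents in our proofs are large and have not been optimized. We leave three computational questions open: estimating the fields, recovering totally positive networks outside Assumption 2, and solving (1) at the sample size of Corollary 2.

## Appendix A. Proof for Theoretical Results

### A.1 Proof Sketch for the Core Result

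The aim is to find, inside any set of large $\mu$-measure, configurations that differ "mostly" in one prescribed coordinate. We generate all configurations from the same uniform variables. This turns relative entropy into a submodular cost.

The representation is a discrete form of the variational formula of Boué and Dupuis (1998). Similar couplings appear in the proofs of Klartag and Lehec (2019) and Gozlan et al. (2021) for relatives of the four functions theorem. The new steps are Lemmas 2–5. The splitting in Lemma 3 is modeled on the uncrossing of minimum cuts (Gomory and Hu, 1961).

In Lemmas 1–5, $\mu$ is an MTP$_2$ law on $\{0,1\}^N$. Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. A *control* $\alpha$ consists of measurable functions $\alpha_i=\alpha_i(U_1,\dots,U_{i-1})\in[0,1]$. Its *output* and *cost* are

$$X^\alpha_i=1\{U_i\le\alpha_i\},\qquad\Phi(\alpha)=\mathbb E\Big[-\log\mu(X^\alpha)-\sum_i\mathsf h(\alpha_i)\Big],$$

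where $\mathsf h$ is the binary entropy in nats. The cost may be $+\infty$.

**Lemma 1.**

1. *$\Phi(\alpha)\ge\mathrm{KL}(\mathrm{law}(X^\alpha)\|\mu)\ge0$. Hence $\mathbb P(X^\alpha\in E)\le(\Phi(\alpha)+\log2)/\log(1/\eta)$ whenever $\mu(E)\le\eta<1$.*
2. *If $\mu(E)>0$, some control has output in $E$ almost surely and cost $\log(1/\mu(E))$.*
3. *The controls $\alpha\wedge\beta$ and $\alpha\vee\beta$ have outputs $X^\alpha\wedge X^\beta$ and $X^\alpha\vee X^\beta$, and*
$$\Phi(\alpha\wedge\beta)+\Phi(\alpha\vee\beta)\le\Phi(\alpha)+\Phi(\beta).$$

In particular, the cost of a meet or a join is at most the sum of the costs.

A *pair* $\pi=(\alpha,\beta)$ consists of two controls with $\alpha\le\beta$. Its *outcome* is $(X^\alpha,X^\beta)$, and its *difference set* is $D=X^\beta\setminus X^\alpha$. For $\lambda\in\mathbb R^N$ put

$$\Psi_\lambda(\pi)=\tfrac12\big(\Phi(\alpha)+\Phi(\beta)\big)+\mathbb E\,\lambda(D).$$

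Conditioning on an event destroys the uniformity of the $U_i$. The next lemma provides a substitute.

**Lemma 2 (Conditioning).** *Suppose that $\Psi_\lambda(\pi)<\infty$ and that the outcome of $\pi$ lies almost surely in $\mathcal E_1\cup\dots\cup\mathcal E_K$. Then for some $j$ there is a pair $\pi'$ with outcome almost surely in $\mathcal E_j$ and*
$$\Psi_\lambda(\pi')\le\Psi_\lambda(\pi)+\log K.$$
*Also, the infimum of $\Psi_\lambda$ over pairs with outcome in a given set is attained whenever it is finite.*

Call $\mu$ *$\delta$-separated* if two conditions hold:

- Every coordinate takes each value with probability at least $\delta$.
- For all $u\ne v$, at least one of $\{x_u>x_v\}$ and $\{x_u<x_v\}$ has probability at least $\delta$.

Assume this in Lemmas 3–5, and put $\ell=\log(N^4/\delta^2)$.

**Lemma 3 (Sharing).** *Let $\emptyset\ne T\subseteq[N]$, and let $\lambda\ge0$ vanish on $T$. For $u\in T$, let $c_u$ be the infimum of $\Psi_\lambda$ over pairs with $D\cap T=\{u\}$ almost surely. Then*
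$$\sum_{u\in T}c_u\le\ell|T|+\lambda([N]).$$

**Lemma 4 (Weights).** *Let $B>2$. There are weights $w_u\in[1,N^{\log_2B}]$ and pairs $(\alpha^u,\beta^u)$, for $u\in[N]$, whose difference sets $D_u$ satisfy*
$$u\in D_u\ \text{a.s.},\qquad\Phi(\alpha^u)+\Phi(\beta^u)\le8\ell,\qquad\mathbb E\,w(D_u\setminus\{u\})\le\frac{8w_u}{B-2}.$$

**Lemma 5 (Cubes).** *Take the weights of Lemma 4 with $B=48r^2+2$, and let $\eta=\exp(-40\cdot2^rr^3\ell)$. Let $\mu(G)\ge1-\eta$. Let $u_1,\dots,u_k$, with $1\le k\le r$, satisfy $\mu(x_{u_i}>x_{u_j})\ge\delta$ for all $i\neq j$. Then there are disjoint sets $z,E_1,\dots,E_k\subseteq[N]$ such that*
$$u_j\in E_j,\qquad w(E_j)\le\Big(1+\frac1{3r}\Big)w_{u_j},\qquad z\cup\bigcup_{j\in S}E_j\in G\quad\text{for all }S\subseteq[k].$$

A mixed difference over such a cube isolates one coefficient of a polynomial, up to an error controlled by the weights. Klivans and Meka (2017) isolate top-degree coefficients in a related way under bounded width, where single coordinates can be varied directly.

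### A.2 Proof of Theorem 1

**Encoding.** The map $x\mapsto(1\{x_a\ge t\})_{a\in[p],\,1\le t<q}$ embeds $\mathcal X$ as a sublattice of a binary cube of dimension at most $pq$. It preserves (2), and it turns functions of order $r$ into polynomials of degree at most $r$. We work in this cube and pull the resulting sublattice back to $\mathcal X$.

**Pruning.** Put $\delta=\gamma/(2(pq)^2)$. Call the events $\{x_u=0\}$, $\{x_u=1\}$ and $\{x_u>x_v\}$ *cells*. There are at most $2(pq)^2$ cells, and the complement of each is a sublattice.

Start with $\mathcal L$ equal to the cube. While some cell $E$ that has not yet been removed has $\mu(E\cap\mathcal L)<\delta$, replace $\mathcal L$ by $\mathcal L\setminus E$. At the end, $\mathcal L$ is a sublattice with $\mu(\mathcal L)>1-\gamma$. The law $\mu'=\mu(\cdot\mid\mathcal L)$ is MTP$_2$, and every cell that meets $\mathcal L$ has $\mu'$-probability at least $\delta$.

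If $\mathcal L$ is a single point, (5) is immediate. Otherwise delete the coordinates that are constant on $\mathcal L$, and keep one coordinate from each class of coordinates that coincide on $\mathcal L$. This is a lattice isomorphism on $\mathcal L$ and does not increase degrees. Now $\mu'$ is $\delta$-separated in some dimension $N\le pq$. Let $w$ and $\eta$ be given by Lemma 5 for $\mu'$.

**Bounding coefficients.** Call $A\subseteq[N]$ an *antichain* if $\{x_u>x_v\}$ meets $\mathcal L$ for all distinct $u,v\in A$. If $x_u\le x_v$ on $\mathcal L$, then $x_ux_v=x_u$ there. So on $\mathcal L$ we may write
$$Q=\sum_{|A|\le r}b_A\prod_{u\in A}x_u,\qquad b_A=0\text{ unless }A\text{ is an antichain}.$$

Let $G\subseteq\mathcal L$ have $\mu'(G)\ge1-\eta$, and put $\varepsilon=\max_G|Q|$. Suppose that the expansion has degree $k\ge1$. Write $w_A=\prod_{u\in A}w_u$. Choose $A=\{u_1,\dots,u_k\}$ to maximize $|b_A|/w_A$ among sets of size $k$, and call the maximum $\Lambda>0$.

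The set $A$ is an antichain, so Lemma 5 applies to it. A monomial of degree at most $k$ survives the mixed difference over the resulting cube only if it has one variable in each $E_j$. Therefore

$$\sum_{S\subseteq[k]}(-1)^{k-|S|}Q\Big(z\cup\bigcup_{j\in S}E_j\Big)=\sum_{v_1\in E_1,\dots,v_k\in E_k}b_{\{v_1,\dots,v_k\}}.$$

The left side has magnitude at most $2^k\varepsilon$. The right side has magnitude at least
$$\Lambda w_A-\Lambda\Big(\prod_jw(E_j)-w_A\Big)\ge\Lambda w_A(2-e^{1/3})\ge\Lambda/2.$$

Hence $\Lambda\le2^{k+1}\varepsilon$. The degree-$k$ part of $Q$ is then bounded everywhere by $M\varepsilon$, where $M=2(2N^{1+\log_2B})^r$. The rest of $Q$ has lower degree and is bounded by $(1+M)\varepsilon$ on $G$. Induction on the degree gives

$$\max_{\mathcal L}|Q|\le(1+2M)^r\max_G|Q|.\tag{6}$$

**Conclusion.** We may assume that $\max_{\mathcal L}|Q|>0$. Let $G$ be the set of points of $\mathcal L$ where $|Q|<(1+2M)^{-r}\max_{\mathcal L}|Q|$. If $\mu'(G)\ge1-\eta$, then (6) gives a contradiction. So $\mu(\mathcal L\setminus G)\ge\eta/2$. Since $\ell\le9\log(pq/\gamma)$, this is (5).

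Finally, suppose that all pair patterns of $z\in\mathcal X$ have probability at least $\gamma$. Every event of probability at least $\gamma$ meets $\mathcal L_\gamma$. So there are points $z^{ab}\in\mathcal L_\gamma$ that agree with $z$ at $a$ and $b$, and

$$z=\bigvee_a\bigwedge_{b\ne a}z^{ab}\in\mathcal L_\gamma.\tag{7}$$

∎

### A.3 Proof of Lemmas 1–5

**Proof of Lemma 1.** Write $X=X^\alpha$. Since $X_{<i}$ is a function of $U_{<i}$, the Shannon entropy satisfies
$$H(X)=\sum_iH(X_i\mid X_{<i})\ge\sum_iH(X_i\mid U_{<i})=\sum_i\mathbb E\,\mathsf h(\alpha_i).$$
This gives the first claim of part 1. The second follows by data processing with the indicator of $E$.

For part 2, sample $\mu(\cdot\mid E)$ one coordinate at a time. Then $\alpha_i$ depends only on $X_{<i}$, and the entropy inequality is an equality.

In part 3, the claim about outputs is immediate. The inequality follows from (2) and the identity $\mathsf h(s\wedge t)+\mathsf h(s\vee t)=\mathsf h(s)+\mathsf h(t)$. ∎

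**Proof of Lemma 2.** *One coordinate.* Let $F=(F_{00},F_{01},F_{11})\ge0$. Let $\varpi$ be a law on $\{00,01,11\}$, with marginals $\varpi_{x\cdot}$ and $\varpi_{\cdot y}$. Taking sums and products over the support of $\varpi$, define

$$J_\varpi(F)=\prod_{xy}\Big(\frac{F_{xy}}{\sqrt{\varpi_{x\cdot}\varpi_{\cdot y}}}\Big)^{\varpi_{xy}},\qquad L_\varpi(F)=\sum_{xy}\frac{\varpi_{xy}F_{xy}}{\sqrt{\varpi_{x\cdot}\varpi_{\cdot y}}}.$$

We claim that

$$J(F):=\max_\varpi J_\varpi(F)=\max_\varpi L_\varpi(F).\tag{8}$$

Suppose that $f,g\in\mathbb R_+^2$ satisfy $F_{xy}\le f_xg_y$. The weighted arithmetic–geometric mean inequality and the Cauchy–Schwarz inequality give, for every $\varpi$,
$$J_\varpi(F)\le L_\varpi(F)\le\|f\|_2\|g\|_2.$$
Both are equalities if $\varpi$ has marginals $f_x^2/\|f\|_2^2$ and $g_y^2/\|g\|_2^2$, and $F_{xy}=f_xg_y$ on its support. The case $F=0$ is trivial. For $F\ne0$, such $f,g,\varpi$ exist:

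- If $F_{01}^2\le F_{00}F_{11}$, take $f=g=(\sqrt{F_{00}},\sqrt{F_{11}})$ and $\varpi_{01}=0$.
- Otherwise take $f=(1,F_{11}/F_{01})$ and $g=(F_{00},F_{01})$. A law $\varpi$ with the required marginals exists because
$$\frac{F_{11}^2}{F_{11}^2+F_{01}^2}\le\frac{F_{01}^2}{F_{00}^2+F_{01}^2}.$$

This proves (8). As a maximum of nonnegative linear forms, $J$ is monotone and subadditive.

*All coordinates.* Let $F\ge0$ be a function on $\{(x,y):x\le y\}$. Set $F_N=F$. Obtain $F_{i-1}(x_{<i},y_{<i})$ by applying $J$ to the three values of $F_i$ with $(x_i,y_i)\in\{00,01,11\}$. Put $I(F)=F_0$. Then $I$ is also monotone and subadditive.

Let a pair have outcome $(X,Y)$. Given $U_{<i}$, the law of $(X_i,Y_i)$ is $(1-\beta_i,\ \beta_i-\alpha_i,\ \alpha_i)$. Hence
$$\mathbb E\big[\log F_i(X_{\le i},Y_{\le i})\mid U_{<i}\big]+\tfrac12\big(\mathsf h(\alpha_i)+\mathsf h(\beta_i)\big)\le\log F_{i-1}(X_{<i},Y_{<i}),$$
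with equality when $(\alpha_i,\beta_i)$ is a maximizer in (8). Combining these over $i$ gives

$$\log I(F)=\max_\pi\ \mathbb E\Big[\log F(X,Y)+\tfrac12\sum_i\big(\mathsf h(\alpha_i)+\mathsf h(\beta_i)\big)\Big].$$

Now take $F(x,y)=\sqrt{\mu(x)\mu(y)}\,e^{-\lambda(y\setminus x)}$. Then $-\log I(F1_{\mathcal E})$ is the least value of $\Psi_\lambda$ over pairs with outcome almost surely in $\mathcal E$. The lemma follows from
$$e^{-\Psi_\lambda(\pi)}\le I\big(F1_{\bigcup_j\mathcal E_j}\big)\le\sum_jI(F1_{\mathcal E_j}).\qquad∎$$

**Proof of Lemma 3.** Fix finite numbers $t_u\le c_u$, and let $\kappa=\log(N^2/\delta)$. Define $\lambda'_v=\lambda_v$ for $v\notin T$, and
$$\lambda'_u=\kappa+2\log N-t_u\quad\text{for }u\in T.$$
We prove by induction on $k$ that

$$\Psi_{\lambda'}(\pi)\ge\kappa\quad\text{whenever }1\le|D\cap T|\le k\text{ almost surely}.\tag{9}$$

We may assume that $\Psi_{\lambda'}(\pi)$ is finite. The outcomes are covered by at most $N^2$ classes of two kinds:

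- $\{D\cap T=\{u\}\}$, for $u\in T$;
- if $k\ge2$, $\{u,v\in D,\ |D\cap T|\le k\}$, for distinct $u,v\in T$.

Lemma 2 gives a pair $\pi'=(\alpha,\beta)$ confined to one class, with $\Psi_{\lambda'}(\pi')\le\Psi_{\lambda'}(\pi)+2\log N$. It suffices to show that $\Psi_{\lambda'}(\pi')\ge\kappa+2\log N$.

For a class of the first kind, $\Psi_{\lambda'}(\pi')\ge c_u+\lambda'_u\ge\kappa+2\log N$.

For a class of the second kind, we may assume that $\mu(x_u>x_v)\ge\delta$. Lemma 1 gives a control $\zeta$ of cost at most $\log(1/\delta)$ whose output $Z$ contains $u$ but not $v$. Let $D'$ be the difference set of $\pi'$. The pairs
$$(\alpha\wedge\zeta,\ \beta\wedge\zeta)\qquad\text{and}\qquad(\alpha\vee\zeta,\ \beta\vee\zeta)$$
have difference sets $D'\cap Z$ and $D'\setminus Z$. These sets partition $D'$, and each contains between $1$ and $k-1$ elements of $T$. The induction hypothesis and part 3 of Lemma 1 give
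$$2\kappa\le\Psi_{\lambda'}(\pi')+\log(1/\delta).$$
Since $2\kappa-\log(1/\delta)=\kappa+2\log N$, this proves (9).

By taking a meet of $|T|$ controls from part 2 of Lemma 1, we get a control $\alpha$ whose output is $0$ on $T$, with cost at most $|T|\log(1/\delta)$. A join similarly gives a control $\beta$ whose output is $1$ on $T$. The pair $(\alpha\wedge\beta,\alpha\vee\beta)$ has $D\supseteq T$, so (9) gives
$$0\le|T|\log(1/\delta)+\lambda([N])+|T|(\kappa+2\log N)-\sum_{u\in T}t_u.$$
Let $t_u\uparrow c_u$. ∎

**Proof of Lemma 4.** We construct sets $[N]=T_0\supseteq T_1\supseteq\cdots$ with $|T_j|\le N2^{-j}$, and set $w_u=B^j$ on $T_j\setminus T_{j+1}$.

Suppose that $T_0,\dots,T_j$ have been built and that $T_j\ne\emptyset$. The weights outside $T_j$ are already defined, and
$$w([N]\setminus T_j)\le N\sum_{i<j}(B/2)^i\le\frac{2N(B/2)^j}{B-2}.$$

Put $\tau=\ell(B-2)/(2B^j)$. Apply Lemma 3 with $T=T_j$ and $\lambda_v=\tau w_v$ for $v\notin T_j$. This gives
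$$\sum_{u\in T_j}c_u\le2\ell N2^{-j}.$$
All the $c_u$ are nonnegative, so $T_{j+1}=\{u\in T_j:c_u>4\ell\}$ has at most $N2^{-j-1}$ elements.

For $u\in T_j\setminus T_{j+1}$, take a pair attaining $c_u$. Its two costs sum to at most $8\ell$. Its difference set meets $T_j$ exactly in $u$, and
$$\mathbb E\,w(D_u\setminus\{u\})\le4\ell/\tau=8B^j/(B-2).$$
Finally, $T_j\ne\emptyset$ forces $j\le\log_2N$, so $w_u\le N^{\log_2B}$. ∎

**Proof of Lemma 5.** For $i\ne j$, take a control $\zeta^{ij}$ of cost at most $\log(1/\delta)$ whose output contains $u_i$ but not $u_j$. Join both controls of the pair $(\alpha^{u_j},\beta^{u_j})$ with all the $\zeta^{ij}$, $i\ne j$.

Call the new outputs $X^j\subseteq Y^j$. Each comes from a control of cost at most $9r\ell$. Almost surely,
$$u_j\in Y^j\setminus X^j\subseteq D_{u_j}\qquad\text{and}\qquad u_i\in X^j\ \text{ for }i\ne j.$$
Define
$$z=\bigcap_jX^j,\qquad E_j=(Y^j\setminus X^j)\cap\bigcap_{i\ne j}X^i.$$
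Then $u_j\in E_j\subseteq D_{u_j}$. These sets are disjoint, because $E_j$ avoids $X^j$, whereas $z$ and every other $E_i$ lie inside $X^j$.

We have $z\cup E_j=Y^j\cap\bigcap_{i\ne j}X^i$. So each of the $2^k$ vertices $z\cup\bigcup_{j\in S}E_j$ is the output of a control of cost at most $9r^3\ell$. By part 1 of Lemma 1, some vertex lies outside $G$ with probability at most
$$2^r\cdot\frac{10r^3\ell}{\log(1/\eta)}=\frac14.$$

By Markov's inequality, some $j$ has $w(E_j\setminus\{u_j\})>w_{u_j}/(3r)$ with probability at most $24r^2/(B-2)=1/2$. With positive probability neither event occurs. ∎

### A.4 Proof of Theorems 2 and 3

**Proof of Theorem 3.** Fix an iterate $\theta=\theta^t$, and put $\Delta=\theta-\theta^*$. For the next two samples, let $\sigma$ be the sign vector of $x-y$ on the coordinates where they differ. Condition on $x\vee y$ and $x\wedge y$. This fixes the sets $K_e$. By (3) and (4),
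$$\mathbb P(\sigma)\propto\exp\Big\{-\sum_e\theta^*_e\chi_e(\sigma)\Big\},\qquad\chi_e(\sigma)=1\{\sigma\text{ is not constant on }K_e\}.$$

The set $\omega$ of marked features has conditional law
$$\mathbb P(\omega\mid\sigma)=\prod_{e\in\omega}\big(1-\exp(-\theta_e)\big)(1-\chi_e(\sigma))\prod_{e\notin\omega}\exp\{-\theta_e(1-\chi_e(\sigma))\}.$$

Condition on $\omega$ as well. Let $\upsilon$ be the uniform law on sign vectors that are constant on blocks, and write $R(\sigma)=\sum_e\Delta_e\chi_e(\sigma)$. By the last two displays, $\sigma$ has law proportional to $e^R\upsilon$. The sign vector $\sigma'$ of $(x',y')$ has law $\upsilon$, and $g^t=\chi(\sigma')-\chi(\sigma)$.

For $\tau\in[0,1]$, let $\upsilon_\tau\propto e^{\tau R}\upsilon$. The conditional mean of $-\langle g^t,\Delta\rangle$ is
$$\mathbb E_{\upsilon_1}R-\mathbb E_\upsilon R=\int_0^1\operatorname{Var}_{\upsilon_\tau}(R)\,d\tau.$$

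Let $M=\max|R-\mathbb E_\upsilon R|$, the maximum being over the support of $\upsilon$. We use three facts.

- The function $R-\mathbb E_\upsilon R$ has at most $p^r$ Fourier coefficients in the block signs. By Cauchy–Schwarz, $\operatorname{Var}_\upsilon R\ge M^2/p^r$.
- We have $\upsilon_\tau\ge e^{-2\tau M}\upsilon$, so $\operatorname{Var}_{\upsilon_\tau}R\ge e^{-2\tau M}\operatorname{Var}_\upsilon R$.
- The all-plus vector lies in the support of $\upsilon$ and has $R=0$. Hence $|R_\Delta(x,y)|=|R(\sigma)|\le2M$.

The integral is therefore at least
$$\frac{M^2}{p^r(1+2M)}=\frac{\varphi(2M)}{4p^r}\ge\frac{\varphi(R_\Delta(x,y))}{4p^r}.$$
Averaging gives

$$\mathbb E\langle g^t,\theta^*-\theta^t\rangle\ge\frac1{4p^r}\,\mathbb E\,\varphi\big(R_{\theta^t-\theta^*}(x,y)\big).\tag{10}$$

The rest is the usual analysis of projected stochastic gradient steps. Since $\theta^*\ge0$ and $\|g^t\|_2^2\le d$,
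$$\|\theta^{t+1}-\theta^*\|_2^2\le\|\theta^t-\theta^*\|_2^2-2n^{-1/2}\langle g^t,\theta^*-\theta^t\rangle+d/n.$$
Summing over $t$ gives
$$\frac1n\sum_{t<n}\mathbb E\langle g^t,\theta^*-\theta^t\rangle\le\frac{\|\theta^*\|_2^2+d}{2\sqrt n}.$$
Combine this with (10) and the convexity of $\varphi$. ∎

**Proof of Theorem 2.** Write $\kappa=(pq)^{-C_r}$ and $\eta=(\gamma/pq)^{C_r}$ for the constants in (5). Fix $\widehat\theta$, and let $R=R_{\widehat\theta-\theta^*}$. This function has order at most $r$ in each argument. Let $\Lambda=|R(x_0,y_0)|$ be the maximum of $|R|$ on $\mathcal L_\gamma^2$.

By Theorem 1, $|R(x,y_0)|\ge\kappa\Lambda$ with probability at least $\eta$. For each such $x$, Theorem 1 gives $|R(x,y)|\ge\kappa^2\Lambda$ with probability at least $\eta$. Hence
$$\mathbb E_{x,y}\,\varphi(R(x,y))\ge\eta^2\varphi(\kappa^2\Lambda)\ge\eta^2\kappa^4\varphi(\Lambda).$$

Since $\varphi(\varepsilon)\ge\varepsilon^2/2$, Theorem 3 and Markov's inequality give
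$$\mathbb P(\Lambda>\varepsilon)\le\frac{4p^rd\,(1+\|\theta^*\|_\infty^2)}{\eta^2\kappa^4\varepsilon^2\sqrt n}.$$
This is at most $\rho$ at the stated sample size. ∎

### A.5 Proof of Corollaries 1–4

**Proof of Corollary 1.** Let $\gamma=\gamma(\mu)$, so that $\mathcal L_\gamma=\mathcal X$. Fix $z\in\mathcal X$. In the binary encoding, apply the formula (7) to controls whose outputs agree with $z$ at $a$ and $b$. This gives a control with output $z$ and cost at most $p^2\log(1/\gamma)$. By Lemma 1, $\mu(z)\ge\gamma^{p^2}$.

For any feature $e$ and distinct $a,b\in S_e$, there are $x,y$ that agree outside $\{a,b\}$ and have $\chi_e(x,y)=1$. For these points, $\theta_e\le R_\theta(x,y)$ whenever $\theta\ge0$. With (4), this gives $\|\theta^*\|_\infty\le2p^2\log(1/\gamma)$.

Apply Theorem 2 with $\varepsilon=\vartheta/(3d)$. If $\{a,b\}$ is not an edge, then $\widehat\theta_e\le\varepsilon$ for each $e$ with $a,b\in S_e$, so $\widehat\xi_{ab}\le\vartheta/3$. If it is an edge, take $x,y$ attaining its strength. Then $\widehat\xi_{ab}\ge R_{\widehat\theta}(x,y)\ge2\vartheta/3$. ∎

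The remaining proofs use two elementary facts. Write $\mathbf e_a$ for the $a$-th unit vector.

**Lemma 6.** *Let $\mathcal L\subseteq\{0,1\}^p$ be a sublattice, and let $\emptyset\ne A\subseteq[p]$. Suppose that each coordinate in $A$ is nonconstant on $\mathcal L$ and coincides there with no other coordinate. Suppose also that $\{x_a>x_b\}$ meets $\mathcal L$ for all distinct $a,b\in A$. Then some $z\in\mathcal L$ has $z+\mathbf e_a\in\mathcal L$ for all $a\in A$.*

*Proof.* Let $z^a$ be the least point of $\mathcal L$ with $x_a=1$, and $y^a$ the greatest point with $x_a=0$. Suppose that $c\ne a$ and $z^a_c=1$. Then $x_a\le x_c$ on $\mathcal L$. The two coordinates differ somewhere, so $y^a_c=1$. Thus $z^a-\mathbf e_a=z^a\wedge y^a\in\mathcal L$, and this point vanishes on $A$. Take $z=\bigvee_{a\in A}(z^a-\mathbf e_a)$. Then $z+\mathbf e_a=z\vee z^a$. ∎

**Lemma 7.** *If $|P|\le1$ and $\mu(P\ne0)\le\gamma$, then $\nu\propto\mu e^P$ satisfies $d_{\rm TV}(\mu,\nu)\le2\gamma$.*

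*Proof.* With $Z=\mathbb E_\mu e^P$, we have $2d_{\rm TV}(\mu,\nu)\le|1-Z|+\mathbb E_\mu|e^P-1|\le2(e-1)\gamma$. ∎

**Proof of Corollary 2.** We may assume that $m_2>0$. Marginals of MTP$_2$ laws are MTP$_2$ (Karlin and Rinott, 1980). Apply Theorem 1 to any $k$ coordinates, with $\gamma=m_2$ and $r=1$.

The events $\{x_a=0\}$, $\{x_a=1\}$ and $\{x_a\ne x_b\}$ have probability at least $m_2$, so they meet $\mathcal L_\gamma$. Let $Q=v^\top(x-\mathbb Ex)$. Lemma 6 with $A=\{a\}$ gives $\max_{\mathcal L_\gamma}|Q|\ge|v_a|/2$ for each $a$. Now (5) gives $\operatorname{Var}(v^\top x)\ge(m_2/k)^C\|v\|_2^2$.

For the second statement put $m=m_{2s}$. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$,
$$\max_{a,b}\big|(\mathbf X^\top\mathbf X/n-\mathbb Exx^\top)_{ab}\big|\le\frac m{4s},\qquad\|\mathbf X^\top\epsilon/n\|_\infty<\frac{m\vartheta}{4\sqrt{2s}}.$$
The error $v$ of any minimizer is $2s$-sparse. Optimality gives
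$$\tfrac m2\|v\|_2^2\le\|\mathbf Xv\|_2^2/n\le2\sqrt{2s}\,\|\mathbf X^\top\epsilon/n\|_\infty\|v\|_2.$$
So $\|v\|_2<\vartheta$. The support of the minimizer therefore contains the true support, and hence equals it. ∎

**Proof of Corollary 3.** For part 1, let $Q=\log(\nu/\mu)$ and $\tau=d_{\rm TV}(\mu,\nu)>0$. Let $\kappa,\eta$ be the constants in (5), as in the proof of Theorem 2. Suppose that $t=4\tau/\eta\le1/2$. Markov's inequality gives $\mu(|e^Q-1|>t)\le\eta/2$. So the event in (5) contains a point with $|Q|\le2t$, and $\max|Q|\le8\tau/(\kappa\eta)$.

For part 2 we use the minimum distance estimator (Devroye and Lugosi, 2001). If the sets $\{\nu>\nu'\}$, for $\nu,\nu'$ in a class, have VC dimension $V$, it returns a member of the class whose expected total variation error is $O(\sqrt{V/n})$ whenever the true law is in the class. For $\mathcal P_r$, these are positivity sets of a linear space of dimension at most $(pq)^r$, so $V\le(pq)^r$. Apply Markov's inequality and part 1.

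For part 3, let $P$ be plus or minus the indicator of the rarest cell, and let $\nu\propto\mu e^P$. Then $\max|\log(\nu/\mu)|\ge1/2$, so an estimator of the stated accuracy distinguishes $\mu$ from $\nu$. By Lemma 7, this requires $2\gamma n\ge1/3$. For $q=2$, choose the sign that makes the quadratic coefficient of $P$ positive, which preserves (2). ∎

**Proof of Corollary 4.** Take $\gamma=\gamma_{ab}$. All the events defining $\gamma_{ab}$ meet $\mathcal L_\gamma$. Lemma 6 with $A=\{a,b\}$ gives points $z+\mathbf e_a$ and $z+\mathbf e_b$ in $\mathcal L_\gamma$. Since $R_\theta(z+\mathbf e_a,z+\mathbf e_b)=\theta_{ab}$, Theorem 2 gives the upper bound.

For the converse, apply Lemma 7 to whichever of
$$x_ax_b-x_a,\qquad x_ax_b-x_b,\qquad(x_a-x_c)x_b,\qquad(x_b-x_c)x_a$$
is supported on the event attaining $\gamma_{ab}$. ∎
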